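# Strategic Ability behind a Fixed Interface: Tight Lower Bounds and a Decidable Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dima and Jamroga measure strategic ability by the running time of one machine that wins every game in a family. They ask for classes of families where this ability can be model-checked and the resulting hierarchy does not collapse. We construct such a class. Each family consists of all winnable imperfect-information games of a single agent that conform to a fixed finite graph of observations and actions, with a fixed LTL objective over observations. We prove matching upper and lower bounds for every such family. Up to polynomial-time Turing reductions, the cost of playing is P, some level $\Delta_k^p$ of the polynomial hierarchy, PSPACE, or EXPTIME. All these levels occur, and the level is computable. Hence model checking is decidable for each fixed time class that is closed under polynomial overhead, with the levels contained in that class hard-wired into the procedure. For polynomial time it is 2EXPTIME-complete, and its two-agent version is undecidable. No complexity-theoretic assumption is used.

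## 1 Introduction

An agent may have a winning strategy and still be unable to compute its moves in reasonable time. Dima and Jamroga [5] capture this distinction by *computational strategic ability*. A scalable system is modelled by a family of games, called a template. The agent is able to achieve a goal if one Turing machine, given the game and the observations so far, chooses winning actions within a prescribed time bound.

They separate polynomial from exponential ability assuming P ≠ NP, and show that model checking is undecidable. The decidable cases they propose rest on a collapse: whenever the agent can win at all, it can win in linear time. Their conclusions ask for decidable classes without this collapse, and for the complexity of model checking in such classes.

In this paper we answer both questions. Our starting point is that systems often grow while their *interface* stays the same. A vending machine may get an ever more intricate mechanism behind the same buttons and the same display. An interface specifies which observations may follow which actions. Given an interface and an objective over its observations, we ask how much computation one agent needs to win every implementation that can be won.

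We determine the answer for every interface and every such LTL objective. Up to polynomial-time Turing reductions, it is one of
$$\mathrm P=\Delta_1^p,\quad \Delta_2^p,\quad \Delta_3^p,\quad\dots,\quad \mathrm{PSPACE},\quad \mathrm{EXPTIME}.$$
Each of these occurs for a reachability objective, and an algorithm finds the right one. Playing can be much cheaper than deciding the winner. For one interface, deciding the winner is PSPACE-complete, although a polynomial-time machine wins every winnable game.

Model checking thus reduces to comparing the computed level with the time bound. For polynomial time, the answer is yes at level P and no at level EXPTIME. At the remaining levels it is equivalent to P = NP or to P = PSPACE. So one of three explicit algorithms decides the problem, and knowing which one amounts to settling those two questions.

**Related work.** Reif [13] introduced the subset construction for imperfect-information games and proved them EXPTIME-complete; see [4] for observable parity objectives. A bare unconditional separation of polynomial and exponential ability follows easily from his theorem. Our contribution is the classification of all interfaces. Puchala and Rabinovich [12] study the complexity of such games under graph-width restrictions. Berwanger and van den Bogaard [2] study the cost of executing strategies, and exhibit a two-agent game whose winning strategies are all PSPACE-hard. Solvability is undecidable in their class.

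The closest precedent in form is due to Hunt, Rosenkrantz and Szymanski [7]: equivalence to a fixed regular language is in P, coNP-complete or PSPACE-complete, depending on the language. Synchronization under a fixed regular constraint has been studied in the same spirit [6]. Our lower bounds use three classical ideas: checking a computation with one automaton per tape cell [9, 13], encoding assignments by residues modulo primes [16], and deciding a self-reducible problem with a selector [14].

## 2 Preliminaries

**Models and strategies.** We use the imperfect-information concurrent game structures (iCGS) of [5], with an agent $a$ and an environment $e$. We write $succ(q,\alpha)$ for the nonempty set of states that can follow $q$ when $a$ plays $\alpha$. Like the refuter in [5], the environment may have any finite number of actions. We can therefore specify a model by its successor sets, with polynomial overhead.

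A strategy of $a$ maps observation histories to available actions. It *enforces* an LTL formula if all its outcome paths satisfy the formula.

**Computational ability.** A *template* $\mathcal M$ is a countable family of finite models. A *general strategy* is a total deterministic Turing machine that reads an explicit model and a history, and outputs an action. It is *winning* if it enforces the objective in every model of $\mathcal M$. The agent has (uniform) *$\mathcal C$-ability* if, for some $f\in\mathcal C$, a winning general strategy takes at most $f(N)$ steps on inputs of total length $N$ whose model is in $\mathcal M$.

A nonempty set $\mathcal C$ of nondecreasing time-constructible functions $f(N)\ge N$ is *robust* if, for every $f\in\mathcal C$ and polynomial $p$, some member of $\mathcal C$ bounds $p\circ f\circ p$. Polynomial, quasi-polynomial and exponential ($2^{\mathrm{poly}}$) time are robust.

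**Levels.** We drop the superscript $p$ from the classes of the polynomial hierarchy. The *levels* are the symbols
$$\Delta_1<\Delta_2<\dots<\mathrm{PSPACE}<\mathrm{EXPTIME}.$$
For each level $\lambda$, fix a language $K_\lambda$ with $\mathrm P^{K_\lambda}=\lambda$. Take $\emptyset$ for $\Delta_1$, the true $\Sigma_k$ Boolean sentences for $\Delta_{k+1}$, and complete languages for the last two levels.

**Definition 2.1 (Playing complexity).** A template with an objective has *playing complexity* $\lambda$ if:

1. some winning general strategy is computable in polynomial time with oracle $K_\lambda$, and
2. $K_\lambda$ is decidable in polynomial time with any winning general strategy as an oracle.

**Parity games.** The agent wins a play if the largest priority seen infinitely often is even. Each player has one positional strategy that wins from their whole winning region. A game with $N$ vertices and $d$ priorities is solved, with such strategies, in time $N^{O(d)}$ [18]. A nonempty closed walk is *even* or *odd* according to its largest priority.

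## 3 Templates with a Fixed Interface

In this section we define our templates and the rule that computes their level. Sections 4 and 5 prove the rule correct.

### 3.1 Interfaces and Implementations

**Definition 3.1 (Interface).** An *interface* $I=(O,v_0,A,\delta)$ has a finite set $O$ of observations, an initial observation $v_0$, finite nonempty action sets $A(v)$, and nonempty sets $\delta(v,\alpha)\subseteq O$ for $\alpha\in A(v)$.

An *implementation* of $I$ is an iCGS in which each state $q$ carries exactly one proposition $o(q)\in O$, such that:

- the initial state carries $v_0$;
- $q\sim_a q'$ iff $o(q)=o(q')$;
- the actions of $a$ at $q$ are $A(o(q))$;
- $q'\in succ(q,\alpha)$ implies $o(q')\in\delta(o(q),\alpha)$.

For an LTL formula $\varphi$ over $O$, the template $\mathcal M(I,\varphi)$ consists of the implementations in which some strategy enforces $\varphi$.

As in the satisfiability template of [5], unwinnable games are left out. Membership is decidable by the belief construction below, so a nonempty $\mathcal M(I,\varphi)$ can be generated by a terminating machine. For an empty template, ability holds vacuously.

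**Example 3.2.** In the following interfaces the objective is $\mathrm F\,\mathsf{win}$. There are two absorbing observations, $\mathsf{win}$ and $\mathsf{lose}$, and every action at any other observation may lead to either. We list only the additional successors.

- $W_k$ has observations $w_1,\dots,w_k$ and starts at $w_k$. At $w_i$, the action *stay* may lead to $w_i$ or $w_{i-1}$, and *go* may lead to $w_{i-1}$. References to $w_0$ are omitted.
- $B$ has one non-absorbing observation and two actions, each of which may lead back to it.
- $E$ has two non-absorbing observations and two actions, each of which may lead to either observation.
- $E^-$ is like $E$, except that the second action has no additional successors.

### 3.2 Beliefs

We first replace $\varphi$ by a parity condition. Take a deterministic parity automaton $D$ for $\varphi$, with doubly exponentially many states and exponentially many priorities [11, 17]. The product $I\times D$ is an interface whose observations have priorities.

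Taking the product with $D$ turns implementations of $I$ into implementations of $I\times D$. Erasing the $D$-component of observations goes the other way. Both maps preserve winning strategies, since the state of $D$ is determined by the observation history. For fixed $I$ and $\varphi$, both take polynomial time. Thus the two templates have the same playing complexities. Until Section 6, we fix an interface $I$ with priorities on its observations.

The *graph of $I$* has two kinds of vertices. The *nodes* $v\in O$ belong to $a$. The *pairs* $(v,\alpha)$ belong to $e$ and have the priority of $v$. The edges are $v\to(v,\alpha)\to w$ for $\alpha\in A(v)$ and $w\in\delta(v,\alpha)$.

Let $M$ be an implementation with $n$ states. A position of the *belief game* $\mathcal B(M)$ is $(x,X)$, where $x$ is $v$ or $(v,\alpha)$, and $X$ is a nonempty set of states carrying $v$. The moves are
$$(v,X)\to((v,\alpha),X)\to(w,post(X,\alpha,w)),$$
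where $post(X,\alpha,w)$ is the set of $\alpha$-successors of $X$ that carry $w$. This set must be nonempty. Owners and priorities are inherited from the graph.

Every finite play from $(x,X)$ is realized by a path of $M$ starting in $X$. By König's lemma, so is every infinite play. Conversely, every path yields a play. Winning in $M$ is therefore the same as winning $\mathcal B(M)$ from $(v_0,\{q_0\})$, where $q_0$ is the initial state [4, 13]. We call positions *winning* or *losing* from the agent's point of view. Enlarging $X$ preserves losing, since it only adds moves for $e$.

A vertex is:

- *safe* if $a$ wins from it in the parity game on the graph of $I$;
- *doomed* if no infinite path from it satisfies the parity condition;
- *open* otherwise.

Positions over safe vertices are winning, and positions over doomed vertices are losing. An open node has at least one open successor, and its remaining successors are doomed.

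Two families of states can be added to any implementation. The *hostile* states $h_v$ have $succ(h_v,\alpha)=\{h_w:w\in\delta(v,\alpha)\}$. For the *friendly* states $f_v$, give every vertex of the graph to $a$ and fix a positional strategy that wins from all non-doomed vertices. Put $succ(f_v,\alpha)=\{f_w\}$, where $w$ is its choice at $(v,\alpha)$. Both $h_v$ and $f_v$ carry $v$. Over an open vertex, a belief containing $h_v$ is losing, and the belief $\{f_v\}$ is winning.

### 3.3 Types and the Level of an Interface

Let $U$ be the subgraph induced by the open vertices. A *choice* is a node of $U$ with at least two successors in $U$. A *component* is a strongly connected component of $U$. For a component $C$ we use the following terms.

- A player *forks* in $C$ if one of their vertices in $C$ has two successors in $C$. If $C$ has a cycle and nobody forks, then $C$ is a simple cycle.
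- An *$a$-exit* is an open vertex outside $C$ that succeeds a node of $C$. An *$e$-exit* is an open vertex outside $C$ that succeeds a pair of $C$.
- $C$ is *rich* if it contains two even closed walks at the same node, neither of which is a prefix of the other.

*Types* are symbols ordered by
$$\bot<\Delta_1<\Sigma_1,\Pi_1<\Delta_2<\Sigma_2,\Pi_2<\dots<\mathrm{PSPACE}<\mathrm{EXPTIME},$$
where $\Sigma_k$ and $\Pi_k$ are incomparable and have join $\Sigma_k\vee\Pi_k=\Delta_{k+1}$. As a complexity class, $\bot$ also denotes P.

For $s<\mathrm{PSPACE}$, let $\exists s$ be the least $\Sigma_k\ge s$ and $\forall s$ the least $\Pi_k\ge s$, except that $\forall\bot=\bot$. Both operators fix PSPACE and EXPTIME.

**Definition 3.3 (Type).** Process the components in reverse topological order. Let $s$ be the join of the types of the $a$-exits of $C$, and $t$ that of its $e$-exits. Empty joins are $\bot$. Every vertex of $C$ receives the type $\tau(C)$ below.

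| Row | Shape of $C$ | Further condition | $\tau(C)$ |
|---|---|---|---|
| 0 | no cycle | | $s\vee t$ |
| 1 | a cycle and a choice | both players fork | EXPTIME |
| 2 | a cycle and a choice | exactly one player forks | $\mathrm{PSPACE}\vee s\vee t$ |
| 3 | a cycle and a choice | even simple cycle, and $t=\bot$ | $\Delta_1\vee s$ |
| 4 | a cycle and a choice | any other simple cycle | $\exists s\vee\forall t$ |
| 5 | a cycle, no choice | $t=\bot$, or odd simple cycle | $t$ |
| 6 | a cycle, no choice | $t\ne\bot$, and rich | $\mathrm{PSPACE}\vee t$ |
| 7 | a cycle, no choice | otherwise | $\forall t$ |

In rows 5–7 there are no $a$-exits. Hence types never increase along edges of $U$. Also, by induction, $\tau(x)\ne\bot$ iff $x$ can reach, within $U$, a choice that lies on a cycle of $U$.

**Definition 3.4 (Level).** The *degree* of an open vertex $x$ is the least level that is at least $\tau(x)$. For each choice reachable from $v_0$ within $U$, take the **second largest** degree among its open successors, counted with multiplicity. The level $\lambda(I)$ is the maximum of these values. It is $\Delta_1$ if there is no such choice, in particular if $v_0$ is not open.

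The second largest degree appears because an agent who knows that some action wins need not examine the hardest one.

**Example 3.5.** In Example 3.2, give $\mathsf{win}$ priority 2 and all other observations priority 1. The non-absorbing nodes and their pairs are open, and all cycles of $U$ are odd.

In $W_k$, the component $\{w_i,(w_i,\textit{stay})\}$ falls under row 4. Thus $\tau(w_1)=\Sigma_1$ and $\tau(w_{i+1})=\exists\tau(w_i)\vee\forall\tau(w_i)$, which gives $\Sigma_1,\Pi_2,\Sigma_3,\dots$ The pair $(w_i,\textit{go})$ has degree $\Delta_i$, so $\lambda(W_k)=\Delta_k$.

Rows 2 and 1 give $\lambda(B)=\mathrm{PSPACE}$ and $\lambda(E)=\mathrm{EXPTIME}$. In $E^-$ the initial node has type PSPACE, but the second action has type $\bot$, so $\lambda(E^-)=\Delta_1$.

## 4 Deciding the Winner

For an open vertex $x$, let $\mathrm{Win}_x$ be the problem of deciding, given $M$ and $X$, whether $(x,X)$ is winning. We show that $\tau(x)$ describes its complexity. Constants may depend on $I$, and hardness refers to polynomial-time many-one reductions.

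### 4.1 Upper Bounds

**Lemma 4.1.** There is a constant $c$ such that, whenever $\tau(x)=\bot$:

1. if $(x,X)$ is losing, then so is $(x,Y)$ for some $Y\subseteq X$ with $1\le|Y|\le c$;
2. $\mathrm{Win}_x\in\mathrm P$.

*Proof.* Put $c=(\max_v|A(v)|)^{|O|}$. Let $\mathcal B_c(M)$ be the variant of the belief game whose beliefs have at most $c$ states. When $e$ moves to $w$, it selects a nonempty subset of $post(X,\alpha,w)$ of at most that size. If $e$ wins $\mathcal B_c(M)$ from $(x,Y)$, then it wins $\mathcal B(M)$ from $(x,X)$ for every $X\supseteq Y$, because the true belief always contains the selected one.

Conversely, fix a winning strategy of $e$ from $(x,X)$ in $\mathcal B(M)$. Form the tree of consistent plays in which $a$ moves only to open vertices. Cut each branch at its first non-open vertex, which must be doomed. The tree branches only at choices, and no branch visits a choice twice, since $\tau(x)=\bot$. It therefore has at most $c$ maximal branches, finite or infinite.

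Realize each branch by a path of $M$ from $X$. At each tree vertex, keep only the current states of the paths whose branches pass through it. Selecting these sets is a winning strategy for $e$ in $\mathcal B_c(M)$, starting from a subset of $X$.

Hence $(x,X)$ is losing iff some $(x,Y)$ with $Y\subseteq X$ is losing in $\mathcal B_c(M)$. This gives (1). It also gives (2), since $\mathcal B_c(M)$ has polynomial size and a fixed number of priorities. ∎

**Theorem 4.2.** For every open vertex $x$, we have $\mathrm{Win}_x\in\tau(x)$.

*Proof.* We use induction on components. Let $x\in C$, with $s,t$ as in Definition 3.3. Type $\bot$ is covered by Lemma 4.1, and type EXPTIME by solving $\mathcal B(M)$.

Call a move *inner* if it stays over $C$, and *leaving* otherwise. A position over $C$ is *good* if it belongs to $a$ and has a leaving move to a winning position. It is *bad* if it belongs to $e$ and has a leaving move to a losing position. By induction, "good" is in $s$ and "not bad" is in $t$. This settles row 0. Below we use that all our classes are closed under polynomial-size conjunctions and disjunctions.

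*Type PSPACE.* We are not in row 1, so some player has at most one inner move at each position. Let that player take a leaving move that wins for them if there is one, and otherwise the inner move if it exists. This is optimal. It preserves their winning region, and on a play that stays over $C$ each of their moves is the only one that does so.

What remains is a one-player problem. The other player needs either a path that leaves $C$ to a position they win, or a lasso of the right parity. Either can be guessed step by step in polynomial space. Savitch's theorem completes this case.

From now on, assume $\bot<\tau(C)<\mathrm{PSPACE}$.

*Rows 3 and 4.* There is a unique maximal sequence $\xi_0,\xi_1,\dots$ of positions obtained from $(x,X)$ by inner moves. Given $j$ in binary, repeated squaring of Boolean matrices computes $\xi_j$ in polynomial time, or shows that it does not exist. If the sequence is finite, then $e$ must leave at its last position, and we declare all later indices good.

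Let $g$ be the least good index and $b$ the least bad index. Finite values are at most $T=|C|2^n$. Replace an infinite $g$ by $T+1$ and an infinite $b$ by $T+2$ if the cycle is even, and the other way round if it is odd. Now $g\ne b$. Before index $\min(g,b)$, whoever leaves the cycle loses. Thus $a$ wins iff $g<b$.

The predicate $g\le j$ is in $\exists s$. If $t\ne\bot$, the predicate $b>j$ is in $\forall t$.

If $t=\bot$, Lemma 4.1 shows that badness is witnessed by at most $c$ states of the belief. (One state witnesses a move to a doomed node.) The first bad index, if there is one, is then the length of a shortest path in the $c$-fold synchronous product of $M$ along the cycle. It is less than $|C|n^c$, so $b$ is computable in polynomial time.

In row 3, the agent wins if there is no bad index. Otherwise, $g<b$ is a polynomial-size disjunction of tests for goodness. This gives $\Delta_1\vee s$.

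In row 4, with $j$ ranging up to $T+2$, we have
$$g<b\iff\exists j\,(g\le j\wedge b>j)\iff\forall j\,(g\le j\vee b>j).$$
Use the first form if $\tau(C)$ is a $\Sigma$-class and the second if it is a $\Pi$-class. If it is a $\Delta$-class, find $g$ and $b$ by binary search.

*Rows 5 and 7.* Each node of $C$ has just one action that is not doomed. We may therefore assume that $x$ is a node. Let $M_C$ be the graph of states carrying nodes of $C$, with the transitions under these actions. The agent wins iff

- (i) no odd closed walk of $M_C$ is reachable from $X$, and
- (ii) no bad position is reachable from $(x,X)$ by inner moves.

Condition (i) is in P. Suppose it holds.

In row 5, $C$ is an odd simple cycle, so the reachable part of $M_C$ is acyclic. The unique sequence of inner moves has at most $2n$ positions. Hence (ii) is in $t$.

In row 7, $C$ is not rich. View walks as words of edges. If $u,u'$ are even closed walks at a node $v$, then so are $uu'$ and $u'u$. These have equal length, so they are equal. Commuting words have the same primitive root. Hence all even closed walks at $v$ are powers of one closed walk $r_v$.

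Take an inner play ending at a node, and realize it by a path of $M_C$. Split the path at the last occurrence of its first state, take one transition, and repeat. This yields at most $n$ closed walks, possibly empty, separated by single transitions. By (i), each projects to a power $r_v^j$.

The beliefs obtained by iterating $r_v$ form an orbit among fewer than $2^n$ sets. So we may take each $j<2^n$ without changing the final position. Every reachable position thus has a polynomial-size description, which repeated squaring checks and evaluates in polynomial time. Quantifying universally over descriptions puts (ii) in $\forall t$. ∎

### 4.2 Monitored Games

All our lower bounds use the following intermediate games.

**Definition 4.3 (Monitored game).** A *script* is a finite rooted directed graph in which every vertex *lies over* a vertex of $U$ and inherits its owner and priority. The successors of a script vertex over $x$ must lie over distinct successors of $x$. A *leaf* is a vertex without successors.

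A *monitor* is a deterministic finite automaton that reads script edges and has some *alarm* states. A *monitored game* is a script with a nonempty list of monitors. The agent loses as soon as a monitor raises an alarm, and wins on reaching a leaf without an alarm. Infinite plays without an alarm are decided by parity.

**Lemma 4.4.** From a monitored game with its root over $x$, one can construct in polynomial time an instance of $\mathrm{Win}_x$ with the same winner.

*Proof.* Start with the hostile and friendly states, and make the state sets of the monitors disjoint. Let $\kappa$ be a script vertex and $m$ a monitor state. Write $m'$ for the state reached from $m$ by reading $\kappa\to\kappa'$. Define a state $[\kappa,m]$ if $\kappa$ lies over a node $v$, and a set $S[\kappa,m]$ if it lies over a pair $(v,\alpha)$:

| | $m$ is an alarm | $\kappa$ is a leaf, no alarm | otherwise |
|---|---|---|---|
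| $[\kappa,m]$ | $h_v$ | $f_v$ | a fresh state carrying $v$ |
| $S[\kappa,m]$ | $succ(h_v,\alpha)$ | $succ(f_v,\alpha)$ | $\{[\kappa',m']:\kappa\to\kappa'\}$ |

The $\alpha$-successors of a fresh state $[\kappa,m]$ are $S[\kappa',m']$ if $\kappa$ has a successor $\kappa'$ over $(v,\alpha)$. Otherwise they are $succ(h_v,\alpha)$.

The belief $X$ has one state for each initial monitor state $m_0$. If the root $\kappa_0$ lies over a node, this state is $[\kappa_0,m_0]$. If it lies over $(v,\alpha)$, use a new state carrying $v$, with $\alpha$-successors $S[\kappa_0,m_0]$ and with the successors of $h_v$ under other actions.

The belief records the script vertex and the state of every monitor, and $e$ has exactly the moves of the script. This continues until $a$ departs from the script, an alarm is raised, or a leaf is reached. In the first two cases some state of the belief behaves like a hostile state over a vertex that is not safe, so the position is losing. At a leaf without an alarm, all states behave like a friendly state over an open vertex, so the position is winning. All remaining plays have the same priorities in both games. ∎

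Scripts can follow any path of $U$ and store polynomially many control values. We need two further constructions.

- *Announcing a bit.* If a player forks in $C$, the script can walk from a base node of $C$ to the fork, offer two edges, and return to a copy of the base node that records the edge taken.
- *A menu.* If $\tau(y)\ne\bot$, the script can walk from $y$ to a choice on a cycle and unroll that cycle. At the $i$th visit to the choice, for $i<m$, the agent may take another open successor, which is leaf $i$. The $m$th visit is leaf $m$. In this finite script, $a$ selects any one of $m$ leaves.

### 4.3 Lower Bounds

**Lemma 4.5.** If $x$ lies in a component of row 1, then $\mathrm{Win}_x$ is EXPTIME-hard. In rows 2 and 6, it is PSPACE-hard.

*Proof.* Take a polynomial-space machine with a binary tape that halts on every branch, and an input. In row 1 the machine is alternating with binary branching, which suffices because alternating polynomial space equals EXPTIME [3]. In the other rows it is deterministic.

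The script stores the control state and the head position, with the head confined to the space bound. In each simulated step, a player announces the scanned bit, and the script performs the corresponding transition. Monitor $i$ stores cell $i$, so it can tell whether an announcement about that cell is true. Acceptance leads to a leaf without an alarm. Except in row 6, rejection raises an alarm.

*The agent forks (row 1 or 2).* The agent announces the bits, and a lie raises an alarm. In row 1, $a$ also announces the existential transitions and $e$ the universal ones. All plays are finite, and $a$ wins iff the machine accepts.

*Only the environment forks (row 2).* The environment announces the bits. After each announcement, the script passes through a choice of $C$. There the agent may continue within $C$, or *challenge* by moving to another open successor, which is a leaf. At that leaf, the monitor of the scanned cell raises an alarm iff the announcement was true. If the machine accepts, $a$ wins by challenging the first lie, if there is one. If it rejects, $e$ wins by telling the truth.

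*Row 6.* Let $u_0,u_1$ be the closed walks witnessing richness. They diverge at a pair, since $C$ has no choice. Each simulated step consists of $e$ announcing a bit by traversing $u_0$ or $u_1$. Monitor $i$ remembers whether a lie has been told about cell $i$.

On rejection, the script enters a menu with one leaf per cell. This is possible because $t\ne\bot$. At leaf $i$, monitor $i$ raises an alarm unless it has recorded a lie.

Infinite plays are concatenations of $u_0$ and $u_1$, so $a$ wins them. If the machine accepts, every play reaching the menu contains a lie, and $a$ selects the cell of the first one. If it rejects, $e$ wins by telling the truth. ∎

For the polynomial hierarchy, we let players choose assignments. The *owner* of $\exists$ is $a$, and the owner of $\forall$ is $e$.

A *$Q$-gadget from $x$ to $y$* is a family of monitored games, one for each $m\ge1$, constructible in time polynomial in $m$. Each has its root over $x$ and a distinguished leaf over $y$, the *outlet*. No alarm occurs on a path to the outlet. The construction also supplies $m$ deterministic finite automata, each of which reads the path and outputs one bit at the outlet. We require that:

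- for every assignment in $\{0,1\}^m$, the owner of $Q$ can force either reaching the outlet with that assignment or winning without reaching it;
- the opponent can force either reaching the outlet or winning without reaching it.

**Lemma 4.6.** Let $x\in C$. In row 4, there is an $\exists$-gadget from $x$ to every $a$-exit of $C$. In rows 4 and 7, there is a $\forall$-gadget from $x$ to every $e$-exit of $C$.

*Proof.* If $e$ forks in $C$, we are in row 7. Let $e$ announce $m$ bits, and then walk to the exit.

Otherwise $C$ is a simple cycle. The script is a copy of the cycle together with the edge to the required exit, which is the outlet. Let $j$ count how often the owner has declined this edge. Let $p_1,\dots,p_m$ be the first $m$ primes, and $R$ their product. Bit $i$ is 1 iff $p_i\mid j$, which an automaton with $p_i$ states computes. By the Chinese remainder theorem, every assignment occurs for some $0\le j<R$.

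If cycling forever loses for the owner, we are done. This includes row 7, where a simple cycle is even. Otherwise we are in row 4. We give the opponent a *time-out* edge, which wins for the opponent iff $j>0$ and $R\mid j$.

- Suppose the owner is $e$ and the cycle is odd. Since $C$ contains a choice, it has an $a$-exit. Make this a leaf at which monitor $i$ raises an alarm unless $j>0$ and $p_i\mid j$.
- Suppose the owner is $a$ and the cycle is even. We are not in row 3, so some $e$-exit has a type other than $\bot$. Attach a menu to it. At leaf $i$, monitor $i$ raises an alarm iff $j>0$ and $p_i\mid j$.

The owner can choose any assignment before a time-out would succeed. If the owner declines $R$ times, the opponent wins by a time-out before the owner's next opportunity. ∎

**Theorem 4.7.** Let $\theta$ be $\Sigma_k$ or $\Pi_k$ with $k\ge1$, PSPACE, or EXPTIME. If $\theta\le\tau(x)$, then $\mathrm{Win}_x$ is $\theta$-hard.

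*Proof.* If $\tau(x)=\mathrm{EXPTIME}$, then $x$ reaches a component of row 1 within $U$. If $\tau(x)=\mathrm{PSPACE}$, it reaches one of row 2 or 6. In both cases, prefix a path to the script of Lemma 4.5.

Now let $\tau(x)<\mathrm{PSPACE}$. A *chain* from $x$ is a sequence of gadgets, each starting at a vertex reachable in $U$ from the preceding outlet (from $x$, for the first gadget). It is *proper* if its last gadget is existential or its last outlet has a type other than $\bot$. We claim that there is a proper chain from $x$ whose quantifiers are the $k$ alternating quantifiers of $\theta$.

We use induction on components. In the order of types, $\theta\le s_1\vee s_2$ implies $\theta\le s_1$ or $\theta\le s_2$. So if $\theta\le s\vee t$, the induction hypothesis applies to some exit. Otherwise the table leaves two cases.

- We are in row 4 and $\theta\le\exists s$. Since $\theta\not\le s$, we have $\theta=\Sigma_k$, and either $k=1$ or $\Pi_{k-1}\le s$. If $k=1$, use an $\exists$-gadget to any $a$-exit. If $k>1$, use one to an $a$-exit of type at least $\Pi_{k-1}$, and continue by induction.
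- We are in row 4 or 7 and $\theta\le\forall t$. Then $t\ne\bot$ and $\theta=\Pi_k$, and either $k=1$ or $\Sigma_{k-1}\le t$. If $k=1$, use a $\forall$-gadget to an $e$-exit of type other than $\bot$. If $k>1$, use one to an $e$-exit of type at least $\Sigma_{k-1}$, and continue by induction.

This proves the claim.

Truth of Boolean sentences with the quantifier blocks of $\theta$ is $\theta$-hard, even with a 3CNF matrix when the last block is existential and a 3DNF matrix when it is universal [15]. Given such a sentence, connect the gadgets of the chain, one per block. The automata of each gadget ignore edges outside it.

Add one monitor per clause or term. It runs the automata of its three variables in parallel, so it has polynomial size. In the CNF case, it raises an alarm at the last outlet iff its clause is false. In the DNF case, properness lets us append a menu with one leaf per term. At leaf $i$, the monitor of term $i$ raises an alarm iff that term is false.

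The agent thus wins from the last outlet iff the matrix is true. By the two gadget properties, the winner of the quantifier game wins the monitored game. Lemma 4.4 finishes the reduction. ∎

## 5 Complexity of General Strategies

We now pass from deciding who wins to computing the moves.

**Theorem 5.1.** For every interface $I$ with priorities, the template of its winnable implementations has playing complexity $\lambda(I)$.

*Proof.* Write $\lambda=\lambda(I)$.

**Upper bound.** The machine replays the history, recomputing its earlier actions and the current position of $\mathcal B(M)$. On inputs where the instructions below do not apply, it gives a default answer. If $\lambda=\mathrm{EXPTIME}$, it computes a positional winning strategy of $\mathcal B(M)$ and follows it. Assume $\lambda\le\mathrm{PSPACE}$.

Once a safe node is reached, the machine follows a fixed positional winning strategy on the graph of $I$. Before that, it keeps the position winning, so the play stays in $U$. Let $v$ be the current node and $C$ its component.

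*Case 1: $a$ does not fork in $C$.* Designate a *default* successor of $v$. It is the successor in $C$ if there is one, and otherwise an open successor of largest degree. In either case it has the largest degree, since types do not increase along edges. All other open successors have degree at most $\lambda$. By Theorem 4.2, the machine can test them with its oracle. It takes the first winning one, or the default if none is winning.

The position stays winning. Suppose the play remains over $C$ forever. Then the machine always takes the default, which each time is the only move to a winning position. This part of the play is therefore consistent with a positional winning strategy of $\mathcal B(M)$, and is won.

*Case 2: $a$ forks in $C$.* The fork is a choice with two successors of type $\tau(C)\ge\mathrm{PSPACE}$. Hence $\tau(C)=\lambda=\mathrm{PSPACE}$, and $e$ does not fork in $C$.

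Let $Z$ be the graph of winning positions over $C$ with the inner moves between them. Call a position of $Z$ *terminal* if it is good, or belongs to $e$ and has no inner move. Call it an *anchor* if its priority $d$ is even and it lies on a cycle of $Z$ with priorities at most $d$. Every position of $Z$ reaches a terminal or an anchor. To see this, play a winning strategy against an environment that takes its inner move whenever it can.

On entering $C$, the machine selects the lexicographically first reachable terminal or anchor. It follows the lexicographically first shortest path there. At a good terminal it takes a winning leaving move, and at any other terminal $e$ must leave. At a non-terminal anchor it repeats the lexicographically first shortest cycle through the anchor with priorities at most $d$.

The environment can deviate only by leaving $C$, necessarily to a winning position. A play that stays over $C$ is won. Membership in $Z$ and distances in these graphs are computable in polynomial space, hence so are the successive moves.

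Every play reaches a safe node or eventually stays over one component. So the strategy is winning.

**Lower bound.** There is nothing to prove for $\Delta_1$. Otherwise, take a choice $v$ with open successors $(v,\alpha)\ne(v,\beta)$ of degree at least $\lambda$, and a path in $U$
$$v_0\to(v_0,\alpha_0)\to v_1\to\dots\to v_r=v.$$

Let $(M_1,X_1)$ and $(M_2,X_2)$ be instances of $\mathrm{Win}_{(v,\alpha)}$ and $\mathrm{Win}_{(v,\beta)}$. Form the disjoint union $M$ of $M_1$, $M_2$, the hostile states, and new states $q_0,\dots,q_r$ carrying $v_0,\dots,v_r$. Make $q_0$ initial, and put
$$succ(q_i,\alpha_i)=\{q_{i+1}\}\quad(i<r),$$
$$succ(q_r,\alpha)=\bigcup_{q\in X_1}succ(q,\alpha),\qquad succ(q_r,\beta)=\bigcup_{q\in X_2}succ(q,\beta).$$
Under every other action, $q_i$ has the successors of $h_{v_i}$. Those actions lose, because no successor of an open node is safe.

If at least one instance is positive, then $M$ belongs to the template. On the history $v_0\dots v_r$, every winning general strategy must then play $\alpha$ or $\beta$, and the corresponding instance must be positive. One call to the strategy thus *selects a positive instance whenever there is one*.

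Suppose $\lambda$ is PSPACE or EXPTIME. By Theorem 4.7, we can reduce $K_\lambda$ to the first problem and its complement to the second. Exactly one instance is positive, so the selection decides $K_\lambda$.

Suppose $\lambda=\Delta_{k+1}$ with $k\ge1$. Each of the two problems is $\Sigma_k$-hard or $\Pi_k$-hard. If one is $\Sigma_k$-hard and the other $\Pi_k$-hard, the preceding argument applies.

Otherwise, we obtain a procedure that takes two $\Sigma_k$ sentences and returns one of them, a true one if there is any. When both problems are $\Sigma_k$-hard, this is immediate. When both are $\Pi_k$-hard, apply the selection to the negations and return the sentence that was not selected. An answer other than $\alpha$ or $\beta$ is read as $\alpha$.

We finish with Selman's argument [14]. Given a sentence $F$, let $F_0,F_1$ be the two instantiations of its first variable, and apply the procedure to them. If the variable is existential, the returned sentence has the truth value of $F$. If it is universal, the other sentence does. Eliminating the variables one at a time decides $F$ in polynomial time. ∎

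**Corollary 5.2.** Every level is the playing complexity of some $\mathcal M(I,\mathrm F\,\mathsf{win})$. For the interface $E^-$, deciding whether an implementation is winnable is PSPACE-complete, while a polynomial-time general strategy wins all winnable implementations.

*Proof.* Combine Example 3.5 with Theorems 4.2, 4.7 and 5.1. An initial belief can be replaced by one new initial state whose successor sets are the unions of those of its members. ∎

## 6 Model Checking

### 6.1 Decidability without Collapse

Fix a robust class $\mathcal C$. The problem $\mathrm{MC}(\mathcal C)$ takes an interface $I$ and an LTL formula $\varphi$ over its observations. It asks whether $a$ has $\mathcal C$-ability for $\varphi$ in $\mathcal M(I,\varphi)$.

**Theorem 6.1.**

1. A playing complexity $\lambda$ of $\mathcal M(I,\varphi)$ is computable in doubly exponential time, and in polynomial time for fixed $\varphi$.
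2. For robust $\mathcal C$, the agent has $\mathcal C$-ability iff $\lambda\subseteq\mathrm{DTIME}(\mathcal C)$.
3. For every fixed robust $\mathcal C$, the problem $\mathrm{MC}(\mathcal C)$ is in 2EXPTIME. It is 2EXPTIME-complete if $\mathrm{EXPTIME}\not\subseteq\mathrm{DTIME}(\mathcal C)$. Otherwise all its instances are positive.

*Proof.* (1) Build $I\times D$ and solve two parity games to find its safe and doomed vertices. This takes the stated time. The remaining steps of Definitions 3.3 and 3.4 are polynomial graph computations, and only richness needs comment.

A component $C$ is rich iff, for some even $d$, its restriction to priorities at most $d$ has a strongly connected component containing a vertex of priority $d$ and a vertex with two successors in that component. Indeed, two witnessing walks lie in such a component, with $d$ the larger of their top priorities. Conversely, such a component contains a node of priority $d$, since a pair has its node as its only predecessor. Walk from that node to the branching vertex, take either edge, and return.

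(2) If $K_\lambda\in\mathrm{DTIME}(\mathcal C)$, replace the oracle of the strategy by an algorithm. Conversely, suppose a winning general strategy runs in time $f\in\mathcal C$ on the template. Stop it after $f(N)$ steps on every input, with a default answer. It is still winning, and substituting it into Definition 2.1(2) gives $K_\lambda\in\mathrm{DTIME}(\mathcal C)$. Robustness absorbs the overhead in both directions, and extends the last inclusion to $\mathrm P^{K_\lambda}=\lambda$.

(3) The levels contained in $\mathrm{DTIME}(\mathcal C)$ form an initial segment of the chain of levels. Every such segment is finite or cofinite, so it can be hard-wired into an algorithm. With (1) and (2), this gives the upper bound and the last sentence.

For hardness, we use that solving turn-based graph games with LTL objectives is 2EXPTIME-hard [1]. View such a game as an interface $J$ with initial observation $v_J$ and objective $\psi$, replacing each proposition by a disjunction of vertices. Let $I$ have a new initial observation with two actions. One leads to $J$, and the other to a disjoint copy of $E$. Put
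$$\varphi=\mathrm X(v_J\wedge\psi)\vee\mathrm F\,\mathsf{win}.$$

If $a$ wins the graph game, then the initial node of $I\times D$ is safe. The level is P, so $a$ has $\mathcal C$-ability.

Otherwise, take any $M\in\mathcal M(E,\mathrm F\,\mathsf{win})$. Put the hostile states of $J$ behind the first action and $M$ behind the second. The result is in $\mathcal M(I,\varphi)$, and every winning strategy must enter $M$ and win there. So $\mathcal C$-ability for $\mathcal M(I,\varphi)$ would give $\mathcal C$-ability for $\mathcal M(E,\mathrm F\,\mathsf{win})$. By (2), this would imply $\mathrm{EXPTIME}\subseteq\mathrm{DTIME}(\mathcal C)$. ∎

**Corollary 6.2.** For single-agent interface templates, model checking polynomial-time ability is 2EXPTIME-complete. In $\mathcal M(E,\mathrm F\,\mathsf{win})$, the agent has exponential-time ability, but neither polynomial-time nor quasi-polynomial-time ability.

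*Proof.* By the time hierarchy theorem, EXPTIME is not contained in quasi-polynomial time. Apply Theorem 6.1. ∎

The hard-wired information in Theorem 6.1(3) reflects the problem itself. The instance $W_2$ has polynomial-time ability iff P = NP, and the instance $B$ has it iff P = PSPACE.

### 6.2 The Limit: Two Agents

For a coalition $\{1,2\}$, let an interface be an iCGS $J$ with agents $1,2,e$. An implementation is an iCGS whose states are labelled by states of $J$. The labelling must preserve the initial state, the repertoires of 1 and 2, and transitions under each of their joint actions. Two states are indistinguishable to a coalition member iff their labels are. The template again consists of the winnable implementations, and each member has its own machine.

**Proposition 6.3.** For two-agent interface templates, model checking polynomial-time ability is undecidable, even for reachability objectives.

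*Proof.* It is undecidable whether two agents with imperfect information and perfect recall can force reaching a target set in a finite game $J$ [8, 10]. Repeat the reduction of Theorem 6.1(3). Agent 1 chooses, visibly, between $J$ and $E$. In $E$, agent 1 takes the role of $a$ and agent 2 has a single action. The objective is to reach the target of $J$ or $\mathsf{win}$.

If the coalition wins $J$, then by König's lemma it does so within a bounded number of rounds. Two finite tables then win every implementation, so polynomial-time ability holds.

Otherwise, place $J$ itself behind the first action and any $M\in\mathcal M(E,\mathrm F\,\mathsf{win})$ behind the second. A polynomial-time winning strategy for the coalition would yield one for $\mathcal M(E,\mathrm F\,\mathsf{win})$, contradicting Corollary 6.2. ∎

## 7 Conclusions

Decidable model checking of computational ability does not require a collapse of the hierarchy. For one agent behind a fixed finite interface, with an LTL objective over observations, we have computed the cost of winning all winnable implementations, up to polynomial-time Turing reductions. The possible values are the $\Delta$-levels of the polynomial hierarchy, PSPACE and EXPTIME. With a second agent, model checking polynomial-time ability becomes undecidable.

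Two extensions remain open. One is to allow single-agent interfaces and objectives that refer to hidden propositions. The other is to refine the level P by determining the best exponent of a polynomial-time general strategy.
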